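# Oblivious Line Systems for Optical Networks with Finite Fiber Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a line-based optical network the links are partitioned into simple paths, called *line systems*, and a signal is converted whenever it changes line system. Anshelevich and Zhang showed that logarithmically many conversions per demand suffice when fibers have unlimited capacity. They asked what happens when capacity is finite.

We study this question for arbitrary networks of $m$ fibers of equal capacity. The answer is governed by a parameter $\omega$ that measures the largest planar cubic wall in the network. Without seeing the demands, our randomized polynomial-time algorithm fixes the line systems and a random route for every pair of nodes. Each route has $(\omega\log m)^{O(1)}$ conversions, and for every set of demands the expected load of each fiber is within a factor $(\omega\log m)^{O(1)}$ of the optimal congestion. Conversely, every network has demands for which the product of these two overheads is $\Omega(\omega)$, even for a design tailored to them.

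Networks with no cut of exactly three edges have $\omega=1$. Both overheads are therefore polylogarithmic in every 4-edge-connected network, in every Eulerian network, and in every network with two fibers per link.

## 1 Introduction

An optical signal travels freely along a line system, but it needs an optical-electrical-optical conversion to enter another one. Anshelevich and Zhang [2] introduced the problem of choosing line systems and routes so that conversions are few. Their algorithm for general networks sends all traffic along one spanning tree. On a square grid this can overload a fiber by a factor of $\Omega(\sqrt m)$. They asked whether good algorithms survive the introduction of capacities. They also asked, in connection with supereulerian graphs, which graph conditions permit nearly optimal designs.

Capacity makes the problem harder for a simple reason. Low congestion calls for many routes that cross each other, while few conversions call for long line systems that share no edge. Moreover, line systems are hardware. One would like to install them once and have them serve whatever traffic appears later. We show that these requirements can be met together unless the network contains one specific obstruction.

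**Our Model.** The network is a connected loopless multigraph $G$ with $m\ge2$ edges. Each edge is one fiber, and all fibers have the same capacity. A *design* for $K$ unit demands consists of a partition of the edges into simple paths (the line systems) and a simple route for each demand. A *section* of a route is a maximal subpath that lies on one line system. As in [2], the *cost* is the total number of sections, so it is at least $K$. The *congestion* is the largest number of routes on an edge. We write OPT for the least congestion of a fractional routing that ignores line systems altogether.

An *$r$-wall* is a subdivision of the hexagonal grid with $r$ rows and $r$ columns. A *cell* is a connected vertex set with exactly three outgoing edges. A *patch* is a family of disjoint cells such that contracting them, and keeping only the edges between cells, gives a planar graph. Let $\omega=\omega(G)$ be the largest $r\ge 2$ for which some patch has more vertex-disjoint $r$-walls in this planar graph than there are edges leaving the union of its cells. If there is no such $r$, let $\omega=1$.

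**Our Results.** Sections 3 and 4 prove our main theorem.

**Theorem 1.** *There is a randomized polynomial-time algorithm that, given $G$ alone, with high probability finds line systems and a random route for each pair of nodes with the following properties. Here $\Lambda=O((\omega\log m)^{c_0})$ for an absolute constant $c_0$.*

1. *Every route has at most $\Lambda$ sections.*
2. *For every set of demands, the expected load of each edge is at most $\Lambda\cdot\mathrm{OPT}$.*

Suppose the demands fit into fibers of capacity $W\ge 1$. Drawing the routes independently gives cost at most $\Lambda K$ and, with high probability, congestion $O(\Lambda W+\log m)$. This is a bicriteria approximation for the capacitated problem of [2]. It is polylogarithmic whenever $G$ has no cut of exactly three edges, since then there are no cells.

Section 2 shows that polynomial dependence on $\omega$ is necessary in every network.

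**Theorem 2.** *Every network has a set of demands for which every design satisfies* $\text{cost}\times\text{congestion}\ge\Omega(\omega)\cdot K\cdot\mathrm{OPT}$.

So a class of networks admits designs with polylogarithmic overheads exactly when its $\omega$ is polylogarithmic. Whenever such designs exist for each demand set separately, a single set of line systems works for all demand sets. Edge-connectivity 4 is the exact threshold, because 3-connected cubic planar graphs can have $\omega=\Theta(\sqrt m)$. The exponent $c_0$ is large, and we do not optimize it. Three proofs are deferred to the Appendix.

**Related Work.** McGregor and Shepherd [22] proved stronger hardness results for the uncapacitated problem. We know of no earlier polylogarithmic guarantee for line systems with capacities. Räcke's oblivious routing [23, 3] has polylogarithmic congestion but pays no attention to conversions. Low-step flow emulators [13] route flows over few shortcuts, but their shortcuts may overlap. Our line systems must partition the edges.

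This requirement ties the problem to edge-disjoint paths, where walls are the classical obstruction [12]. Polylogarithmic approximations for that problem are known with congestion 2 [11], in graphs of polylogarithmic edge-connectivity [24], and in planar graphs that are Eulerian or 4-edge-connected [19, 15]. Those algorithms route part of one known demand set. Theorem 1 yields such approximations as a by-product (Corollary 1).

We borrow several ideas. Rao and Zhou [24] spend one of many disjoint subgraphs on each round of the cut-matching game [17], and the entropy analysis of that game is from [16]. Contracting well-linked clusters follows Andrews [1] and Chuzhoy [9]. Our layered random coloring follows Censor-Hillel, Ghaffari and Kuhn [5]. Routing through a clique minor is due to Robertson and Seymour [25]. The special role of three-edge cuts is known from the theory of immersions [8, 21].

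## 2 A Lower Bound

Few sections and low congestion force few pairs of routes to overlap.

**Lemma 1.** *In a design of congestion $C$, the pairs of routes that share an edge can be oriented so that a route with $j$ sections has out-degree at most $jC$.*

*Proof.* Direct each line system. If two sections overlap, then the first edge of one lies in the other. Let each route point to the routes that use the first edge of one of its sections. □

*Proof of Theorem 2.* We may assume $r=\omega\ge5$. Take a patch with $N$ disjoint $r$-walls and fewer than $N$ outgoing edges. In each wall, place terminal $i$ in a cell where row $i$ meets column $i$. Put a demand between every two terminals of the same wall, so $K=N\binom r2$. Routing along a row and then a column puts at most $2r$ routes on a wall edge and at most $6r$ in a cell. Hence $\mathrm{OPT}\le6r$.

Consider a design of congestion $C$ and five terminals of one wall. In every drawing of $K_5$ in the plane, two nonadjacent edges meet [28]. So either one of the ten routes leaves the patch, or two routes with no common terminal visit the same cell.

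Fewer than $NC$ routes leave the patch, and each belongs to at most $r^3$ five-sets. If two routes visit the same cell, then they share one of its three edges or the cell contains a terminal of one of them. At most $3C$ routes visit any cell, so by Lemma 1 there are at most $(\text{cost}+6K)C$ such pairs. Each belongs to at most $r$ five-sets. Therefore
$$N\binom r5\le NCr^3+r(\text{cost}+6K)C\le 11r\cdot\text{cost}\cdot C,$$
which gives $\text{cost}\cdot C=\Omega(r^2K)$. □

Lemma 1 also shows that our routes need no wavelength conversion.

**Corollary 1.** *With high probability, any demands can be routed in polynomial time and given $O(\Lambda^2\,\mathrm{OPT}+\Lambda\log m)$ wavelengths, so that routes sharing an edge get different wavelengths. The maximum number of demands with edge-disjoint routes can be approximated within $O(\Lambda^2+\Lambda\log m)$.*

*Proof.* Independently drawn routes have congestion $C=O(\Lambda\,\mathrm{OPT}+\log m)$. Their overlap graph is $2\Lambda C$-degenerate, so it can be colored greedily. For the second claim, solve the flow relaxation. If its value is $O(\log m)$, route one demand. Otherwise keep each demand with probability equal to its flow, route and color the kept demands, and take the largest color class. □

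## 3 Clusters and Backbones

We will decompose the network into nested clusters. In each cluster we find many edge-disjoint subgraphs, called backbones, each of which approximately preserves the cuts between the cluster's children. Section 4 turns the backbones into line systems.

We begin with two reductions. First, it suffices to partition the edges into *trails*, which may repeat vertices but not edges, and to route along walks made of few subtrails.

**Lemma 2.** *A trail can be partitioned into simple paths so that the ends of any subtrail are joined, within that subtrail, by a walk made of $O(\log m)$ subpaths of these paths.*

A walk made of $j$ simple paths in turn contains a simple route with at most $j$ sections. To obtain it, follow the current path until it first meets a later one, switch to the last path through that vertex, and repeat.

Second, we bound the degree. Replace each vertex of degree $d$ by a $d\times d$ grid with every edge quadrupled, and attach its $d$ edges to the $d$ diagonal vertices. A demand starts or ends at a uniformly random diagonal vertex. Each diagonal vertex then exchanges at most $2\,\mathrm{OPT}$ traffic with the others, so routing along rows and columns increases OPT by only a constant factor. A cell cannot split a grid, so $\omega$ is unchanged. Contracting the grids maps trails to trails.

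From now on $G$ has maximum degree 17 and $n$ vertices, with $m\le n\le4m^2$, and demands may be fractional. We write $\delta(S)$ for the edges leaving $S$. Let $\lambda=\lceil\log_2n\rceil$, let $c$ be a large absolute constant, and set
$$h_0=c\lambda^4,\quad q=3\lambda h_0,\quad h=12q^2+h_0,\quad \rho=\frac1{h(\lambda+2)},\quad k=\frac{100\lambda}{\rho^3},\quad w=2\cdot10^7k^3\lambda^2,$$
$$\varepsilon=\frac1{400k\lambda},\quad \alpha=\frac{\varepsilon}{c\lambda^2},\quad g=\lceil w/\alpha\rceil,\quad s=\lceil(\kappa w/\alpha)^c\rceil,\quad D=10ks,\quad B=3\lambda D.$$

Here $\kappa$ is a guess for $\omega$. We try $\kappa=2,4,8,\dots$ and restart whenever Lemma 4 reports that $\omega\ge\kappa$. The final guess is at most $2\omega$, so it suffices to achieve $\Lambda=\mathrm{poly}(D)$. We may assume $4\lambda D\le n$, since single-edge line systems with arbitrary simple routes achieve $\Lambda=m$.

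### 3.1 Crossbars

For $A\subseteq Y$, let $\tau(A)$ count the edges of $\delta(Y)$ that end in $A$. The set $Y$ is *well-linked* if it is connected and every $A\subseteq Y$ has at least $\alpha\min\{\tau(A),\tau(Y\setminus A)\}$ edges to $Y\setminus A$. The following decomposition is standard.

**Lemma 3.** *A set $S$ with $|\delta(S)|\le n$ can be efficiently partitioned into well-linked sets with at most $\varepsilon|\delta(S)|$ edges between them.*

A *clique model* is a family of edge-disjoint connected subgraphs, each with at least one edge, any two of which share a vertex. A *crossbar* for $Z\subseteq\delta(Y)$ is a family $(K_z)_{z\in Z}$ of edge-disjoint connected subgraphs of $G[Y]$, any two sharing a vertex, such that $K_z$ contains the end of $z$ in $Y$. A member of a crossbar may be a single vertex.

The next lemma is the only place where $\omega$ enters.

**Lemma 4.** *Let $Y$ be well-linked with $|\delta(Y)|\ge s$. Then $\delta(Y)$ can be efficiently partitioned into* ports *of at most $3g$ edges with the following property. Given at most $w$ edges from distinct ports, a randomized polynomial-time algorithm either finds a crossbar for them or correctly reports that $\omega\ge\kappa$.*

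### 3.2 Splitting a Cluster

The root cluster is $V(G)$. Let $X$ be a connected cluster with $|X|\ge2$ and $|\delta(X)|\le B$. For $S\subseteq X$, let $d(S)$ count the edges between $S$ and $X\setminus S$, and call $S$ *small* if $|S|<|X|/4$. Given a partition of $X$, let $Q$ be obtained from $G[X]$ by contracting the parts.

If $|X|\le4$, the children of $X$ are its vertices. Otherwise we run an algorithm that we call SPLIT. It maintains a partition into small well-linked parts with $d\le D$, starting from single vertices. It obeys two rules.

1. On meeting a set $S$ with $d(S)\le D$ and $|X|/4\le|S|\le3|X|/4$, stop. The children are the components of $G[S]$ and $G[X\setminus S]$.
2. On meeting a small union $S$ of parts that has $d(S)\le D/2$ and contains more than $s/10$ edges of $Q$, repartition $S$ by Lemma 3 and start over with the new partition.

In Rule 2 we have $|\delta(S)|\le4\lambda D$, so at most $s/10$ edges join the new parts. The invariant is preserved, and $Q$ loses an edge.

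SPLIT groups the parts into *nodes*. A part with $d\ge s$ is a node by itself, called a *hub*. Among the other parts, we repeatedly merge two adjacent nodes that both have $d<s$. Unless a rule applies, every non-hub node is small, has $d<2s$, and contains at most $s/10$ edges of $Q$. A node is *heavy* if $d\ge s$ and *light* otherwise. No two light nodes are adjacent.

Next, give each edge between nodes cost 1 and each non-hub node cost $s/(4k)$. For every two heavy nodes, compute a cheapest set of edges and other non-hub nodes that separates them. Suppose one of these sets costs less than $s/2$. Then the nodes split into sets $A,R,A'$, where $R$ has fewer than $2k$ nodes, fewer than $s/2$ edges join $A$ to $A'$, and both $A$ and $A'$ contain a heavy node. Say $A$ covers at most half of $X$.

For every $R'\subseteq R$ we have $d(A\cup R')\le s/2+4ks\le D/2$. Add the nodes of $R$ to $A$ one at a time. Either Rule 1 applies or $A\cup R$ is small. In the latter case Rule 2 applies, because the heavy node of $A$ has more than $s/2$ edges to the rest of $A\cup R$.

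If no such cheap set exists, the parts become the children of $X$. Let $M$ be the graph on the nodes, with each edge between two heavy nodes subdivided by a new, empty light node. Then $M$ is bipartite, and it satisfies:

> (★) If $R$ is a set of at most $k$ non-hub nodes, every cut of $M-R$ that separates two heavy nodes has at least $s/4$ edges.

Apply SPLIT recursively. Children are connected, have $d\le D$, and have at most $3/4$ of their parent's vertices. So the depth is less than $3\lambda$, and every cluster has $|\delta(X)|\le B$.

Write $Q_X$ for the contracted graph on the children of $X$. Call $X$ *narrow* if $Q_X$ has at most $D^3$ edges, and *wide* otherwise. A wide cluster was not stopped by Rule 1, so it satisfies (★). It also has at least $k+2$ heavy nodes, since otherwise $Q_X$ would have at most $(k+1)D+((k+1)D+1)s/10\le D^3$ edges.

### 3.3 Sampling Links

Fix a wide cluster. A hub can serve only $w$ edges, so we thin out $M$. A *link* is a two-edge path in $M$ whose middle node $x$ is light and whose ends are distinct. Its *weight* is $1/\deg(x)$. The links through any one edge have total weight at most 1.

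Let $p=10^6k^2\lambda^2/s$, so that $w=2pD$ and $pg\le1/(1100\lambda)$. *Propose* each link independently, with probability $p$ times its weight. Two links *conflict* if they use the same port of a hub. *Keep* the proposed links that conflict with no other proposed link.

**Lemma 5.** *With high probability, every node lies on at most $w$ kept links, and the following holds. Take any set $R$ of at most $k$ non-hub nodes and any partition of the remaining heavy nodes into two nonempty sides. If the crossing links that avoid $R$ have total weight $W$, then $W>0$ and at least $pW/4$ of them are kept.*

*Proof.* The first claim is a Chernoff bound. For the second, let the light node $x\notin R$ have $a_x$ and $b_x$ edges to the two sides, and put $m_x=\min(a_x,b_x)$. Then $W=\sum a_xb_x/\deg(x)$, and (★) gives $\sum m_x\ge s/4$.

A node with at most half of its edges going to $R$ contributes at least $m_x/4$ to $W$. The other nodes have total degree at most $4ks$, and each contributes at least $m_x^2/\deg(x)$. One of these two classes has $\sum m_x\ge s/8$. Using Cauchy–Schwarz for the second class, we get $W\ge W_0:=s/(256k)$.

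With high probability, no port is used by more than $\lambda$ proposed links. Each proposed link then conflicts with at most $2\lambda$ others. Now fix $R$ and the partition. At least $pW/2$ crossing links are proposed, except with probability $e^{-pW/8}$.

Take a maximal family of disjoint pairs of conflicting proposed links, each pair containing a crossing link. If the family has $j$ pairs, at most $6\lambda j$ proposed crossing links are discarded. The expected number of such pairs is at most $\mu=pW\cdot6pg$. So $j_0=\lceil pW/(24\lambda)\rceil$ disjoint pairs occur with probability at most $\mu^{j_0}/j_0!\le e^{-j_0}$. The claim thus fails for this cut with probability at most $2e^{-pW/(24\lambda)}\le2e^{-160k\lambda W/W_0}$.

For each $R$ and each integer $i$, at most $n^{2i}$ cuts have weight at most $iW_0$ [14]. There are at most $(11n)^k$ sets $R$. A union bound finishes the proof. □

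At each hub, we use Lemma 4 to fix a crossbar for the edges of the kept links.

### 3.4 Disjoint Backbones

A *backbone* is a connected subgraph $H$ of $Q=Q_X$, together with a map $\sigma:V(Q)\to V(H)$ and an *access path* in $Q$ from each $v$ to $\sigma(v)$. For some $\beta=\mathrm{poly}(D)$, it must satisfy two conditions.

- (B1) Access paths have length at most $\beta$, and each vertex of $Q$ lies on at most $\beta$ of them.
- (B2) Given a single-commodity flow of congestion $C$ in $Q$, move the net supply of each $v$ to $\sigma(v)$. The resulting supplies can be routed in $H$ with congestion $\beta C$.

A *realization* of $H$ is a connected subgraph $\hat H$ of $G[X]$ that contains the edges of $H$ and, inside each child, connects all their ends in that child.

**Lemma 6.** *In a wide cluster we can find, with high probability, $h$ backbones whose realizations form a clique model.*

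*Proof.* Give each non-hub node an independent uniform label $(i,j)$, with $1\le i\le h$ and $0\le j\le\lambda+1$. Fix a color $i$. Let $S_j$ consist of the hubs and the nodes labeled $(i,j')$ with $j'\le j$. Given $S_0,\dots,S_j$, each other node joins $S_{j+1}$ independently with probability at least $\rho$. Let $\Gamma_j$ be the graph on the heavy nodes of $S_j$ whose edges are the kept links inside $S_j$. Put $S=S_{\lambda+1}$ and $\Gamma=\Gamma_{\lambda+1}$.

*Domination.* Let $u$ be heavy. Apply Lemma 5 repeatedly with $u$ alone on one side, each time adding the other non-hub nodes of the link found to $R$. This gives $\lfloor k/3\rfloor$ kept links at $u$ that share no non-hub node other than $u$. Except with probability $e^{-\rho^3\lfloor k/3\rfloor}\le n^{-30}$, one of them has both of its other nodes in $S_0$. Call its far end $\pi(u)$. If $u\in S_j$, then $u$ and $\pi(u)$ are adjacent in $\Gamma_j$.

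*Connectivity.* Suppose $\Gamma_j$ is disconnected, and let $A$ be a component. The set $\pi^{-1}(A)$ contains $A$ and misses the other components. Apply Lemma 5 repeatedly to this set, adding only nodes outside $S_j$ to $R$. We get $\lfloor k/3\rfloor$ kept crossing links that are disjoint outside $S_j$. With high probability one of them lies in $S_{j+1}$ and joins $A$ to another component. New nodes create no components, because of $\pi$. So the number of components halves, and $\Gamma_\lambda$ is connected.

*Cuts.* For $A\subseteq V(\Gamma_\lambda)$, let $x(A)$ count the kept links with exactly one end in $\pi^{-1}(A)$. Since $\Gamma_\lambda$ is connected and has at most $n^2$ edges, at most $2n^{2y}$ sets $A$ have exactly $y\ge1$ outgoing edges in $\Gamma_\lambda$.

Suppose such a set has $x(A)\ge1000yw\lambda/\rho^3$. Choose at least $x(A)/(3w)$ node-disjoint links among those counted. Except with probability $n^{-40y}$, at least $\rho^3x(A)/(6w)$ of them lie in $S$. With high probability this holds for all such $A$ at once.

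Now let $A^*\subseteq V(\Gamma)$ and $A=A^*\cap V(\Gamma_\lambda)$. Each chosen link $uu'$ that lies in $S$ gives a walk $\pi(u),u,u',\pi(u')$ in $\Gamma$ that crosses $\delta_\Gamma(A^*)$. An edge lies on at most two of these walks. Also $|\delta_\Gamma(A^*)|\ge y$. So whether or not $x(A)$ is large,
$$x(A)\le\mathrm{poly}(D)\,|\delta_\Gamma(A^*)|.\tag{1}$$

*The backbone.* Let $H$ be the subgraph of $Q$ formed by the nodes and links of $\Gamma$, including the middle nodes. For $v\in V(Q)$, let $\phi(v)$ be the node of $v$ if that node is heavy, and otherwise a fixed heavy neighbor of that node. Let $\sigma(v)$ be a fixed child inside $\pi(\phi(v))$. The access path crosses at most four nodes of $M$. Each node has at most $s$ children and degree at most $D$, so (B1) holds.

Consider a cut of the heavy nodes and its preimage under $\phi$. Every edge of $Q$ that crosses the preimage touches, or is subdivided by, a light node with neighbors on both sides. That node has fewer than $s$ edges and carries crossing links of total weight at least $1/2$. Lemma 5 with $R=\emptyset$ therefore gives
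$$|\delta_Q(\phi^{-1}\pi^{-1}A)|\le(8s/p)\,x(A).$$
By (1) and the max-flow min-cut theorem, the moved supplies can be routed in $\Gamma$ with congestion $\mathrm{poly}(D)\,C$. Expanding links into paths of $H$ loses a factor of at most $w$. This proves (B2).

*The realization.* Give a kept link color $i$ if its middle node and at least one of its ends lie in $S$. Let $\hat H$ consist of the edges of these links, the subgraphs of $G$ induced by their middle nodes and by the heavy non-hub nodes of $S$, and the crossbar members of their edges at hubs. This is a realization of $H$, and different colors get edge-disjoint subgraphs.

Finally, take a heavy node $u\in S$ and another color $i'$. By domination, $u$ has links of both colors. If $u$ is a hub, their crossbar members meet. Otherwise the link of color $i'$ ends in $G[u]\subseteq\hat H$. □

## 4 Designing the Line Systems

### 4.1 Shortcuts within One Cluster

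It is essential below that the number $h_0$ of backbones we consume does not depend on $D$ or $\beta$.

**Lemma 7.** *Given $h_0$ backbones of $Q$, we can choose in each of them edge-disjoint paths, called* shortcuts, *no two of which have a common interior vertex. We can also find an oblivious routing in $Q$ whose routes consist of $\mathrm{poly}(D)$ steps, each an edge of $Q$ or a whole shortcut. Every edge and every shortcut is used as a step with expected load at most $\mathrm{poly}(D)$ times the optimal congestion in $Q$.*

*Proof.* *Step 1: a shallow tree.* Initially every vertex of $Q$ is a *site*. Take a fresh backbone and mark the images of the sites under $\sigma$. If only one vertex is marked, it is the only new site. Otherwise, by the decomposition of Klein and Ravi [18], the marked vertices are covered by vertex-disjoint spiders (subdivided stars). Each spider contains at least two marked vertices, and each marked vertex is a foot or a center. The legs become shortcuts, and the centers become the new sites. Join each old site to its new site by its access path and, if needed, one leg.

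After at most $\lambda$ rounds we have a tree $T$ of depth at most $\lambda$ whose leaves are $V(Q)$. Each tree edge is a walk of at most $\beta+1$ steps, and each edge or shortcut serves at most $\lambda\beta$ tree edges.

*Step 2: one matching per backbone.* Consider ordered pairs of *tokens*, the two tokens of a pair lying on distinct vertices. Suppose the pairs can be routed in $Q$ with congestion $C\ge1$. We join the first tokens to the second tokens by *some* perfect matching of walks, with $\mathrm{poly}(D)$ steps each and load $\mathrm{poly}(D)\,C$.

Let $P=\lceil2\beta DC\rceil$. Route fewer than $P$ pairs along $T$, so that the number of remaining pairs is a multiple of $P$. List the remaining first tokens in the left-to-right order of $T$ and cut the list into blocks of $P$. Do the same for the second tokens.

A vertex holds at most $DC$ tokens. So by (B1) and (B2), a fresh backbone carries a flow from the images of the first tokens to the images of the second tokens, with at most $P$ units through any vertex. Divide this flow by $P$. By flow integrality, there are vertex-disjoint paths that match the first blocks to the second blocks, each path joining the images of two representative tokens. These paths become shortcuts.

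Each token travels along $T$ to its representative, follows an access path, the shortcut and another access path, and then travels along $T$ to its own token in the matched block. A tree edge splits at most two blocks of each kind, so its load is at most $5P$. A shortcut has load $P$, and an access path at most $2P$.

*Step 3: routing specified pairs.* Take $N\le n^{O(1)}$ pairs that can be routed with congestion $C\ge1$. Each token $a$ holds a distribution $\mu_a$ on the tokens, initially concentrated at $a$. Whenever Step 2 produces a matching, matched tokens average their distributions. Let $\Delta$ denote total variation distance. A pair $(a,b)$ is *served* if $\Delta(\mu_a,\mu_b)\le1/2$.

Suppose fewer than half of the pairs are served, so that their distances sum to at least $N/4$. Bourgain's embedding [4] gives a real function $f$ on the tokens that is 1-Lipschitz for $\Delta$ and has $\sum|f(a)-f(b)|=\Omega(N/\lambda)$, summed over the pairs. Order each pair by $f$ and apply Step 2.

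Every perfect matching from first tokens to second tokens has the same total difference in $f$. So the distances of the matched tokens also sum to $\Omega(N/\lambda)$. By Pinsker's inequality, averaging two distributions at distance $\Delta$ raises their total entropy by at least $\Delta^2$. The round therefore gains entropy $\Omega(N/\lambda^2)$. Total entropy is $O(N\lambda)$, so half of the pairs are served after $O(\lambda^3)$ rounds.

Note that $\mu_a$ is the distribution of the end of a random walk from $a$. This walk scans the matchings from newest to oldest and crosses each with probability $1/2$. If one walk starts at every token, each matching edge is crossed once in expectation.

For a served pair, draw $z$ with probability proportional to $\min(\mu_a(z),\mu_b(z))$. Join the walks from $a$ and from $b$, each conditioned to end at $z$. This at most doubles the loads. Then restart with the unserved pairs. After $O(\lambda)$ restarts all pairs are routed, with $\mathrm{poly}(D)$ steps and load $\mathrm{poly}(D)\,C$. In all we use $O(\lambda^4)\le h_0$ backbones.

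*Step 4: routing all demands.* We use Räcke's decomposition, in the polynomial-time form of [3]. It is a laminar family of depth $O(\lambda)$, running from $V(Q)$ down to single vertices. For a non-leaf set $S$ and $v\in S$, let $m_S(v)$ count the edges at $v$ that leave the child of $S$ containing $v$. The guarantee is that the demands $m_S(u)m_S(v)/m_S(S)$ can be routed inside $Q[S]$ with congestion $\lambda^{O(1)}$.

Sum these demands over all $S$, multiply by $n^2$, round up, and apply Step 3. After scaling back, we have routed this fixed demand with $\mathrm{poly}(D)$ steps and load $\mathrm{poly}(D)$.

To route from $u$ to $v$, climb from $\{u\}$ to the smallest set containing both, and descend symmetrically. In each set $S'$ below the top, visit the inner end of a uniformly random edge of $\delta(S')$. Between consecutive visits, visit a vertex drawn in proportion to $m_S$, where $S$ is the smallest set containing the two sets involved.

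The traffic separated by $S'$ is at most $|\delta(S')|$ times the optimal congestion. So in expectation the legs are dominated by the fixed demand times a constant multiple of the optimal congestion. Each route has $O(\lambda)$ legs, and we route them by Step 3. □

### 4.2 Making the Clusters Compatible

A shortcut lifts to a trail in the realization of its backbone. We call this trail a *trunk* of the cluster. A trunk runs through the descendants of its cluster, and there it may damage every backbone. The next lemma confines the damage.

**Lemma 8.** *Take a clique model with at least $12q^2$ members and at most $q$ edge-disjoint trails. We can efficiently replace at most one subtrail of each trail by a trail inside the model, so that the trails remain edge-disjoint and use edges of at most $12q^2$ members. The parts of a trail before its first model edge and after its last model edge are unchanged.*

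*Proof.* Let $z=2q$. While some trail uses at least one but fewer than $2z$ of the remaining members, discard those members. Each trail causes this at most once, so at most $4q^2$ members are discarded. Trails that use no remaining member are left alone.

From each other trail, keep the shortest prefix and the shortest suffix that use $z$ remaining members. These two *arms* are edge-disjoint, since otherwise the trail would use fewer than $2z$ members. Direct each arm away from its end of the trail. The arms use at most $z^2=4q^2$ remaining members. Give each such member $F$ its own remaining member $F^+$ that no arm uses, and pick a common vertex $r_F$ of $F$ and $F^+$.

We assign distinct members to the arms, shortening arms as we go. Unassigned arms keep their full length. If $F$ is assigned to an arm, then $F$ must contain a path from the tip of the arm to $r_F$ that uses no edge of any current arm.

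An unassigned arm uses $z$ members, so it uses some unassigned member $F$. In $F$, take a shortest path from $r_F$ to an end of an edge $e\in F$ that lies on a current arm. Cut that arm at this end of $e$ and assign $F$ to it, releasing its previous member if it had one. Arms only shrink, so all other assignments remain valid.

Each step assigns a new arm, shortens an arm, or gives an arm the member that contains its last edge. The third case cannot recur for an arm until that arm is shortened. So all arms are assigned after polynomially many steps.

If the two arms of a trail receive $F$ and $F'$, extend them to $r_F$ and $r_{F'}$, and join these vertices inside $F^+\cup F'^+$. □

We now process the wide clusters from the top down. At $X$, apply Lemma 8 to the realizations from Lemma 6 and to the existing trunks that use an edge of $G[X]$. At least $h-12q^2=h_0$ realizations are left untouched. Apply Lemma 7 to their backbones and lift the shortcuts to trunks. We call this algorithm LAY TRUNKS.

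We must check that at most $q$ existing trunks use edges of $G[X]$. A child is interior to at most one shortcut of each backbone, so at most $h_0$ new trunks use edges inside it. Rerouting at a cluster adds edges only inside that cluster, and only to trunks that already use edges there. By induction, a cluster of depth $j$ is used by at most $jh_0\le q$ trunks when its turn comes.

Thus all trunks are edge-disjoint. A trunk of $X$ stays inside $G[X]$ and keeps its first and last edges, which are edges of $Q_X$. Every edge that is left over becomes a one-edge trunk of the smallest cluster containing it.

### 4.3 Transfers

Between two steps in $Q_X$, a route has to cross a child. Let $\partial Y$ denote the vertices of $Y$ incident to $\delta(Y)$.

**Lemma 9.** *The edges of $G$ can be partitioned into trails with two properties. Every trunk is a concatenation of $O(B)$ subtrails. For every cluster $Y$, any two vertices of $\partial Y$ are joined in $G[Y]$ by a walk of $O(B^2)$ subtrails.*

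*Proof.* We process the non-root clusters from the top down, creating edge-disjoint trails called *connectors*. At $Y$, an edge of $G[Y]$ is *frozen* if it lies on a connector or on a trunk of a proper ancestor. Let $\Phi$ consist of $\partial Y$ and the frozen edges. The other edges of $G[Y]$ form *pieces*, which are maximal connector-free subtrails of trunks.

While $\Phi$ is disconnected, add as a connector a walk that joins two of its components using the fewest subtrails of pieces. This walk uses each piece at most once, so it is a trail. The final partition consists of the connectors and the remaining maximal subtrails of trunks.

Fix a cluster $Z$ and consider the connectors created at $Z$ or its ancestors. At most $B$ of them use an edge of $\delta(Z)$. We claim that at most $B$ lie wholly inside $G[Z]$. Consider the graph formed by $\partial Z$ and the currently frozen edges of $G[Z]$. A newly frozen trunk or connector that leaves $Z$ attaches its edges to $\partial Z$. A connector inside $G[Z]$ merges two existing components. So every component always meets $\partial Z$, and there are fewer than $|\partial Z|\le B$ such merges.

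Next, a connector uses at most two pieces of any trunk. Indeed, if a trunk has several pieces, then each of them contains a vertex of $\Phi$. By minimality, such a piece can only be the first or the last piece of the connector. A trunk of $Z$ is frozen in all proper descendants of $Z$, so it overlaps at most $2B$ connectors. It therefore consists of at most $8B+1$ subtrails of the final partition.

Finally, once $Y$ has been processed, $\Phi$ is connected and is the union of at most $3B$ trails. These are at most $B$ segments of trunks of proper ancestors, at most $B$ segments of connectors that leave $Y$, and at most $B$ connectors inside $Y$. A walk in $\Phi$ needs each of them at most once, and each consists of $O(B)$ subtrails. □

### 4.4 The Routing

*Proof of Theorem 1.* Every $Q_X$ has an oblivious routing with $\mathrm{poly}(D)$ steps and overhead $\mathrm{poly}(D)$. For wide clusters this is Lemma 7. For narrow clusters any fixed simple paths will do, since $Q_X$ has at most $D^3$ edges.

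A route in $Q_X$ from $Y$ to $Y'$ yields a walk in $G[X]$ between any given vertices of $\partial Y$ and $\partial Y'$. We replace each shortcut by its trunk and cross each visited child by Lemma 9. The walk has $\mathrm{poly}(D)$ subtrails.

Fix a vertex $b(Y)\in\partial Y$ for every non-root cluster $Y$. Consider a demand between $u$ and $v$, and let $X$ be the smallest cluster containing both. Starting at $u$, visit $b(Y)$ for the successively larger clusters $Y$ with $u\in Y\subsetneq X$, moving in $Q_Y$ each time. Then cross $Q_X$ and descend to $v$ symmetrically. This takes $O(\lambda)$ moves, so the walk has $\mathrm{poly}(D)$ subtrails.

It remains to bound the load. The demands that make a move in $Q_X$ are of two kinds. Those with exactly one end in $X$ have total size at most $B\cdot\mathrm{OPT}$. The others have both ends in $X$, and an optimal routing keeps all but $B\cdot\mathrm{OPT}$ of their flow inside $G[X]$. So the moves in $Q_X$ can be routed there with congestion $(2B+1)\mathrm{OPT}$.

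Each edge and shortcut of $Q_X$ therefore has expected load $\mathrm{poly}(D)\,\mathrm{OPT}$. At most $2D$ of them end at a given child, so the traffic crossing that child obeys the same bound. This includes the moves that start and end in that child, which are all of the first kind. An edge of $G$ lies on one trunk and inside at most $3\lambda$ clusters, so its expected load is $\mathrm{poly}(D)\,\mathrm{OPT}$.

The reductions at the start of Section 3 turn the trails and walks into simple line systems and simple routes. □

## 5 Variations and Open Problems

**The Exponent.** Our overheads are large powers of $\log m$, in part because Lemma 4 relies on the grid-minor theorem. We do not know the best tradeoff between sections and congestion, even for Eulerian networks.

**Individual Instances.** Theorems 1 and 2 compare a design with the lower bounds $K$ and OPT. When $\omega$ is large, they leave open how well the best design for one given demand set can be approximated.

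**Lengths and Unequal Fibers.** Anshelevich and Zhang also asked about line systems of bounded length. Our construction does not control the lengths of routes. We have also not treated single fibers of different capacities.

## Appendix

**Proof of Lemma 2.** Cut the trail in half. Erasing loops writes each half as a simple path with closed subtrails inserted at some of its vertices. Output the two paths and recurse on the closed subtrails. The recursion has depth $O(\log m)$.

To traverse a prefix or a suffix, skip the closed subtrails that it contains entirely. This uses at most two subpaths, together with a prefix or suffix of one closed subtrail, so it uses $O(\log m)$ subpaths in all. A general subtrail may lie inside one closed subtrail, and then we recurse. Otherwise it is traversed by a suffix of a closed subtrail, at most two subpaths, and a prefix of another. □

**Proof of Lemma 3.** Always split disconnected parts into their components. Let $\gamma=\varepsilon/(8\lambda)$. For each part, the $O(\log n)$-approximation for sparsest cut [20] either certifies well-linkedness or finds a cut of $e\le\gamma a$ edges. Here $a$ is the smaller number of the part's boundary edges on the two sides. Split along this cut.

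If the part had $y$ boundary edges, the new parts have $a+e\le y/\sqrt2$ and $y-a+e\le y$. So the potential $\sum y\log_2y$ changes by at most $2e\lambda-a/2\le-a/4$. It starts at no more than $\lambda|\delta(S)|$. Hence at most $4\gamma\lambda|\delta(S)|\le\varepsilon|\delta(S)|$ edges are cut. □

**Two lemmas on clique models.** Let $Y$ be as in Lemma 4. Call the edges of $\delta(Y)$ *terminals*, and let $\tau\ge s$ be their number. A graph $F$ is *admissible* if it arises from $G[Y]$ by contracting connected sets, and each of its vertices has degree at most $w$ and at most $w/\alpha$ terminals. Contraction preserves well-linkedness.

If the edges leaving a contracted set have a crossbar in that set, then clique models and crossbars lift through the contraction. Each member takes the crossbar members of the edges that it uses at the contracted vertex.

**Lemma 10.** *In an admissible graph $F$, we can find a clique model with $3w^2$ members or correctly report that $\omega\ge\kappa$.*

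*Proof.* *Reduction.* Contract any connected set that has at least two vertices, at most three outgoing edges in $F$, and at most $\tau/2$ terminals. Models lift, because a tree joining at most three edges splits into a crossbar for them. Also contract any vertex of degree at most 2 into a neighbor. Models lift by giving the contracted edge to the member, if any, that uses the vertex's other edge.

In both cases the new vertex has degree at most $w$ and at most $\tau/2$ terminals. By well-linkedness it has at most $w/\alpha$ terminals, so $F$ stays admissible. When neither operation applies, all degrees are at least 3, and every cut of at most three edges has a single vertex on one side. So the line graph $L$ of $F$ is 4-connected.

The treewidth of $L$ is at least $\alpha\tau/(8w)-1$. To see this, place the terminals of each vertex on one of its edges. If the treewidth were smaller, a balanced separator of $L$ would consist of fewer than $\alpha\tau/(8w)$ edges of $F$, carrying fewer than $\tau/4$ terminals. After deleting them, every component of $F$ would have at most $3\tau/4$ terminals. Some union of components would then have between $\tau/4$ and $3\tau/4$ terminals, contradicting well-linkedness.

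*A flat wall.* We use two published theorems.

- In a graph of treewidth $x$, a randomized polynomial-time algorithm finds an $x^{\Omega(1)}$-wall [6].
- Given a wall of size $\Theta(\Delta t(r+t))$ in a graph of maximum degree $\Delta$, a polynomial-time algorithm finds a $K_t$ minor or a *flat* $r$-wall [10, Theorem 2.5].

Flatness means that the wall lies in an induced subgraph $L_0$ that attaches to the rest of the graph only through a set $P$ on the wall's outer cycle. For large walls $|P|\ge4$. After reductions, which remove parts cut off from $P$ by at most three vertices and add edges among those vertices, $L_0$ can be drawn in a disc with $P$ on the boundary.

Apply these theorems to $L$ with $\Delta=2w$, $t=3w^2$, and $r$ a large constant times $\kappa^2\lambda/\alpha$. Our choice of $s$ makes the treewidth sufficient. A $K_t$ minor of $L$ is the desired clique model. It remains to show that a flat $r$-wall is impossible when $\omega<\kappa$.

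Since $L$ is 4-connected, no reduction removes a vertex, so $L_0$ itself is drawn in the disc. It contains no $K_4$. Otherwise four disjoint paths from the $K_4$ to $P$, together with a new vertex outside the disc, would give a planar $K_5$ minor. So both ends of every edge of $F$ in $L_0-P$ have degree 3.

A wall has a unique embedding in the sphere. Take two disjoint subwalls of size $\Omega(r)$ away from the outer cycle; they bound disjoint discs. For one of them, the set $V_1$ of ends of the edges of $F$ drawn strictly inside it has at most $\tau/2$ terminals. The line graph of $F[V_1]$ is planar, so $F[V_1]$ is planar [27]. Hence any set of terminal-free vertices of $V_1$ is a patch of $G$.

In a graph of maximum degree 3, passing to the line graph increases treewidth by at most a constant factor. A planar graph contains a wall of size linear in its treewidth [26]. So for some $\ell=O(\kappa)$, every subgraph of $L$ inside our subwall with treewidth at least $\ell-2$ contains the edges of a $\kappa$-wall of $F$. Edge-disjoint walls in $F[V_1]$ are vertex-disjoint, since degrees are at most 3.

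*Growth.* Let $C_1,C_2,\dots$ be concentric cycles of the subwall, numbered outward, with $C_1$ enclosing at least $5\ell/\alpha$ disjoint $\ell$-walls of $L$. Let $N_j$ be the maximum number of disjoint $\kappa$-walls of $F$ whose edges are drawn strictly inside $C_j$. Then $N_j\ge5\ell/\alpha$.

Let $y$ be the maximum number of disjoint paths from $C_j$ to $C_{j+\ell}$ in the annulus between them. By Menger's theorem, some $y$ vertices of $L$ in the annulus meet all such paths. Delete these $y$ edges from $F$, and let $S$ be the union of the components that contain an edge drawn strictly inside $C_j$. Then $S\subseteq V_1$ and $|\delta_F(S)|\le y$, so $S$ has at most $y/\alpha$ terminals.

The terminal-free vertices of $S$ form a patch. It has at most $y+3y/\alpha$ outgoing edges and at least $N_j-y/\alpha$ disjoint $\kappa$-walls. Since $\omega<\kappa$, we get $y\ge\alpha N_j/5\ge\ell$.

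Take the $y$ paths to meet the two cycles only at their ends, and form $\lfloor y/\ell\rfloor$ groups of $\ell$ consecutive paths. The groups occupy disjoint sectors of the open annulus. In each sector, each of the $\ell-1$ intermediate cycles has an arc that meets all $\ell$ paths. The unions of one arc and one path form a bramble of order at least $\ell-1$. So the sector has treewidth at least $\ell-2$ and contains a new $\kappa$-wall. Therefore
$$N_{j+\ell}\ge N_j+\lfloor y/\ell\rfloor\ge\Bigl(1+\frac{\alpha}{10\ell}\Bigr)N_j.$$
After $O(\ell^2\lambda/\alpha)$ cycles this exceeds $n$, a contradiction. □

The second lemma is an edge version of a linking argument in [25].

**Lemma 11.** *Let $F$ be admissible, with a clique model of $3w^2$ members. Let $Z$ be a nonempty set of at most $w$ terminals. We can find either a crossbar for $Z$ or a connected set $U$ with $|U|\ge2$ and the following property. The set $Z'$, consisting of $\delta_F(U)$ and the terminals of $Z$ at $U$, has $|Z'|<|Z|$ and has a crossbar in $F[U]$.*

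*Proof.* Attach the outer ends of $Z$ to a source. Initially all members are *closed*. Edges outside closed members have capacity 1. Each closed member has a sink of capacity 1, reached by uncapacitated arcs from all of its vertices. Maintain an integral flow and augment it whenever possible. If its value reaches $|Z|$, the flow paths together with their closed members form a crossbar.

When no augmentation is possible, let $A$ be the set of vertices reachable from the source in the residual graph. Suppose a closed member meets $A$. Its sink is saturated, by a unit that arrives from some vertex $x$. *Open* this member, and extend the unit from $x$ through it to a closed member with an unsaturated sink. Every vertex of the opened member can still reach $x$ in the residual graph, so $A$ does not shrink.

Thus, whenever no augmentation is possible, each member opened since the last augmentation meets $A$. It also meets a closed member with an unsaturated sink, and that member misses $A$. So the opened member contains a saturated edge leaving $A$. There are fewer than $|Z|$ such edges. Hence at most $w$ members are opened between augmentations, and at most $w^2$ in all. In particular, an unsaturated sink always exists.

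In the remaining case, no closed member meets $A$. Let $U=V(F)\setminus A$, which contains all closed members. Each edge of $Z'$ carries one unit into $U$, and this unit stays in $U$ and ends at its own closed member. This gives the crossbar, and $|Z'|$ equals the flow value. Every component of $F[U]$ meets an edge of $Z'$, so the crossbar also shows that $U$ is connected. □

**Proof of Lemma 4.** By the grouping technique of [7] (see [11, Theorem 2]), the terminals can be partitioned into ports of between $g$ and $3g$ terminals, spanned by edge-disjoint trees of $G[Y]$. Let $Z$ consist of at most $w$ terminals from distinct ports.

Suppose $U\subseteq Y$ holds more than $\tau/2$ terminals. We claim that the number of edges between $U$ and $Y\setminus U$ is at least the number of terminals of $Z$ outside $U$. If the port of one of these terminals lies wholly outside $U$, well-linkedness gives at least $\alpha g\ge w$ such edges. Otherwise the tree of each of their ports supplies its own edge. This proves the claim.

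Start with $F=G[Y]$ and apply Lemmas 10 and 11. If they report $\omega\ge\kappa$ or return a crossbar for $Z$, we are done. Otherwise we obtain a set $U$ with $|Z'|<|Z|$. By the claim, $U$ holds at most $\tau/2$ terminals, and hence at most $w/\alpha$. So $F/U$ is admissible and smaller than $F$. A crossbar for $Z$ in $F/U$ lifts to $F$ through the crossbar for $Z'$, with each terminal of $Z$ at $U$ also taking its own member. We repeat with $F/U$, at most $n$ times. □
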